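# THE LABEL COST OF CHOOSING A REWARD TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knowing that a slowly adapting reward can keep improving a policy does not reveal which reward trajectory does so. Recent work on the support horizon leaves the label cost of this choice open. We determine its worst case order on the logarithmic scale for product Bernoulli policies under Euclidean policy gradient. The setting has linear guidance, bounded true rewards, required progress $1/(10T)$ over a horizon $T$, and a feasibility margin of a factor two. Suppose $k\ge3$ guidance coefficients adapt at speed $\rho$, and $L=\rho T^2/2$ lies between a large multiple of $\sqrt{\log T}$ and a small multiple of $T$. When every compatible preference is known to be feasible, the logarithm of the number of labels has order $\frac k2\log(1+L^2/k)$, up to an additive $O(\log T)$. Without that knowledge, a term of order $\log k$ is added. We also obtain the leading constant in two limiting regimes. The cost reaches $\exp(\Theta(T^2))$ on instances where the earlier lower bound is zero, pointwise guidance never fails, and adaptation faster by a constant factor would make labels unnecessary.

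## 1 INTRODUCTION

A guidance reward with limited speed must begin to turn before the turn is needed. Different preferences can call for different turns. Feedback therefore has two jobs: to establish that sustained progress is possible, and to choose a trajectory that achieves it.

*The Horizon of Reward Guidance* (Anonymous, 2027) solves the first job in a scalar model. The cost there is $\Theta(d_T^{-2}\log(1/\alpha))$ labels, where $d_T$ is the distance from the true preference to the infeasible ones. The second job is free in that model, because one control serves all feasible preferences. For general reward classes, the same paper proves a lower bound through the set of infeasible alternatives, and leaves the joint query and control complexity open.

We answer this question in the worst case, on the logarithmic scale, for the many-coordinate version of that paper's policy gradient model. The answer limits how far its statistical conclusion can extend. After every infeasible preference has been excluded, choosing the control can still require a number of labels proportional to the full, exponentially large, number of unknown reward parameters.

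We prove three things.

- In the parameter range above, the logarithm of the selection cost has the order of a Gaussian channel capacity, up to $O(\log T)$. The guidance dimension is the number of channel uses, and the adaptation budget is the energy.
- The lower bound holds on a convex reward class in which every preference is feasible with a factor two margin. It survives exact reward queries, and applies even if the only goal is to avoid a constant fall in true reward.
- When all compatible preferences have this margin, the exponential cost is additive and does not multiply $\log(1/\alpha)$. It disappears if progress is required only at the final time.

## 2 Related Work

The closest work is Anonymous (2027), from which we take the trajectory certificate, the speed budget and the question. Its general lower bound, Equation (32) there, equals zero on the instances of Theorem 2.

Control selection is a pure exploration problem with many correct answers. Degenne & Koolen (2019) characterize such problems as $\alpha\to0$, and Poiani et al. (2026) treat infinite answer sets. Simchowitz et al. (2017) show that this limit can miss the dominant cost at moderate confidence. On our selection instances the coefficient of $\log(1/\alpha)$ is polynomial in $T$, so these characterizations do not detect the exponential cost.

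Large feedback requirements are also known for final performance. For independent Gaussian rewards and nonadaptive comparisons, Aouad et al. (2026) show that fully using a KL budget takes exponentially many comparisons. Mousavi-Hosseini & Erdogdu (2026) prove reward query lower bounds governed by the base model. Our obstruction is of a different kind. On the instances of Theorem 2, a constant number of labels secures the required final performance with constant confidence, so the cost comes from the intermediate times.

The proofs borrow several ideas. The combinatorial core is the Tseitin parity search problem on an expander. Its linear randomized query lower bound is due to Göös et al. (2018), answering a question of Lovász et al. (1995), and we include a short proof of the form we use. Our address sets adapt Gaussian channel codes (Shannon, 1949). The upper bounds use a smoothed form of coverability (Xie et al., 2023), truncated importance weights (Chatterjee & Diaconis, 2018), and the potential argument of the perceptron and of multicalibration (Novikoff, 1962; Hébert-Johnson et al., 2018). Our contribution is the embedding of the search problem in speed-limited policy gradient, and the resulting match of exponents.

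## 3 Problem Setting for Certification and Control Selection

### 3.1 How a reward trajectory moves the policy

Outputs are $q\in\{-1,1\}^n$. The policy and the guidance reward are

$$p_\theta(q)=\prod_{i=1}^n\frac{1+x_iq_i}{2},\qquad x_i=\tanh\theta_i,\qquad R_\phi(q)=q^\top A\phi,$$

where $A\in\mathbb R^{n\times k}$ and $\|A\|_{\rm op}\le1$. Euclidean policy gradient is

$$\dot\theta_i=(1-x_i^2)(A\phi)_i. \tag{1}$$

Section 5 of Anonymous (2027) uses these dynamics with $n=2$.

A control $\phi:[0,T]\to\Phi$ is *admissible* if it is $\rho$-Lipschitz and $\phi(0)=\phi_0$. Here $\Phi$ is a closed subset of the Euclidean ball of radius 2, and $\phi_0\in\Phi$. Equation (1) is separable, so $\theta(t)$ is a function of $w(t)=\int_0^t\phi$ alone. This function is 1-Lipschitz. Every admissible control satisfies

$$\|w(t)-t\phi_0\|\le L:=\rho T^2/2. \tag{2}$$

Thus $L$ measures how far adaptation can steer the policy from the path of a frozen reward.

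### 3.2 Certifiers and their cost

The true reward $r$ lies in a known nonempty compact convex set $\mathcal U$ of functions from outputs to $[-1,1]$. Its value is $J_r=r^\top p_\theta$. Its gain is $\dot J_r=r^\top b$, where $b=\dot p$ is the *demand*. We require progress

$$\gamma=\frac1{10T},$$

which is the largest order that a bounded reward permits. Let $\mathcal F^g(r)$ be the set of admissible controls with $\dot J_r\ge g$ throughout $[0,T]$, and put

$$\mathrm{Bad}=\{r\in\mathcal U:\mathcal F^{2\gamma}(r)=\varnothing\}.$$

This set contains the infeasible set of Anonymous (2027), which is defined at level $\gamma$.

A procedure may adaptively compare any two outputs. It observes $q\succ q'$ with probability $\sigma(r(q)-r(q'))$, where $\sigma$ is the logistic function. It ends by returning an admissible control or rejecting. A returned control is correct if it lies in $\mathcal F^\gamma(r)$, and rejection is correct if $r\in\mathrm{Bad}$. The dynamics do not depend on $r$, so interleaving queries with training gives no advantage.

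A *certifier with error $\alpha$* is correct with probability at least $1-\alpha$ for every $r\in\mathcal U$. Its *cost* is $\sup_r\mathbb E_r\tau$, where $\tau$ counts labels. Let $N_{\rm joint}(k,\rho,T)$ be the supremum, over instances $(n,A,\theta(0),\Phi,\phi_0,\mathcal U)$, of the least cost at $\alpha=1/4$. Let $N_{\rm sel}(k,\rho,T)$ be the same supremum over instances with $\mathrm{Bad}=\varnothing$. In those instances only selection remains.

## 4 The Worst Case Label Cost

Define

$$\Gamma=\frac k2\log\Big(1+\frac{L^2}k\Big).$$

This is the capacity of $k$ uses of a unit-noise Gaussian channel with total energy $L^2$. Throughout, $c$ and $C$ denote positive absolute constants. For a sufficiently large absolute constant $C_0$, we work in the range

$$k\ge3,\qquad T\ge3,\qquad C_0\sqrt{\log T}\le L\le T/C_0. \tag{3}$$

A sequence of parameters in this range is a *limiting regime* if $\rho T\to0$, $\Gamma/\log T\to\infty$, and $k/L^2$ tends to $0$ or to $\infty$.

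**Theorem 1 (Joint query and control complexity).** *Under (3),*

$$\boxed{c\,\Gamma-C\log T\le\log N_{\rm sel}\le C\,\Gamma+C\log T}$$

*and*

$$c(\Gamma+\log k)-C\log T\le\log N_{\rm joint}\le C\,\Gamma+\log k+C\log T.$$

*In every limiting regime, $\log N_{\rm sel}=(1+o(1))\Gamma$. If also $\log k=o(\Gamma)$, then $\log N_{\rm joint}=(1+o(1))\Gamma$.*

For bounded $k$, both costs are at most polynomial in $T$. For $k=\lceil T^2\rceil$ and $\rho=2/(C_0T)$, both are $\exp(\Theta(T^2))$. In a limiting regime with $k/L^2\to\infty$,

$$N_{\rm sel}=\exp\Big((1+o(1))\frac{\rho^2T^4}{8}\Big).$$

The theorem also measures the value of excluding infeasible preferences. For fixed $\rho$ and $T$, $N_{\rm sel}$ stays bounded as $k\to\infty$, while $N_{\rm joint}$ does not. In limiting regimes with $\log k=o(\Gamma)$, however, the exclusion leaves the leading exponent unchanged.

The next two sections give the two sides of the theorem, and Appendix B.4 combines them.

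## 5 An Exponential Separation under Ordinary Policy Gradient

Say that a control *falls* under $r$ if $J_r(t')\le J_r(t)-1/10$ for some $t<t'$. Such a fall is as large as the total required progress $\gamma T$.

**Theorem 2 (Feasibility does not make selection easy).** *Under (3), there are an even integer $N$ and an instance in which $\mathcal U$ is an affine image of $[-1,1]^{3N/2}$, with the following properties.*

1. *$\log N\ge c\Gamma-C\log T$. In limiting regimes, $\log N\ge(1-o(1))\Gamma$.*
2. *$\mathrm{Bad}=\varnothing$.*
3. *At every reachable state, some $\phi\in\Phi$ has gain at least $2\gamma$ for all $r\in\mathcal U$.*
4. *With speed budget $\sqrt2/T$, a single control would have gain at least $2\gamma$ for all $r\in\mathcal U$ and all $t\le T$.*
5. *Suppose that, for each $r\in\mathcal U$, a procedure returns with probability at least $3/4$ an admissible control that does not fall. Then its cost is at least $cN$, even if each query reveals the exact rewards of both outputs.*

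At $L=T/C_0$ and $k=\lceil T^2\rceil$, parts 4 and 5 show that a constant factor in adaptation speed separates zero labels from $\exp(\Omega(T^2))$.

The construction gives two roles to policy directions. The initial reward drives the policy along a *clock* direction, and adaptation is too slow to stop it. Adaptation can meanwhile steer the policy to one of many *addresses*. Near the deadline the clock crosses three steps in the true reward, whose signs depend on the address.

Each address names a vertex of a cubic graph and a way of violating a parity constraint at that vertex. Its three steps are nonnegative exactly when the unknown edge parameters agree in sign with that violation. The parity constraints are jointly unsatisfiable, so a safe address always exists. Finding it requires reading a constant fraction of the edges. Appendix A proves this against all admissible controls, including those that hedge between addresses.

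## 6 Preference Information Sufficient for a Whole Trajectory

### 6.1 An envelope of the demands bounds the cost

The upper bounds do not use the product structure. Consider any finite output space and any known policy dynamics that do not depend on $r$. Keep the definitions of Section 3.2. Let $\mathcal B$ be the set of demands of admissible controls, and put $\varepsilon=\gamma/20$. An *envelope* is a positive vector $\nu$ with

$$\sum_q\big(|b(q)|-\nu(q)\big)_+\le\varepsilon\qquad\text{for all }b\in\mathcal B. \tag{4}$$

**Theorem 3 (Labels from an envelope).** *Let $T\ge3$ and $\alpha\le1/4$. Suppose that $\|b\|_1\le2$ on $\mathcal B$, that demands are 20-Lipschitz in time in $\ell_1$, and that there is an envelope of total mass $K\ge1$.*

*(a) If $\mathrm{Bad}=\varnothing$, there is a certifier with error $\alpha$ and cost*

$$O\big(KT^8\log(KT)+T^6\log(1/\alpha)\big).$$

*(b) If $\mathcal B$ contains an $\varepsilon$-net in $\ell_1$ of size $P$, there is a certifier with error $\alpha$ and cost $O(KT^4\log(P/\alpha))$, whether or not $\mathrm{Bad}$ is empty.*

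Part (a) has no explicit dependence on any dimension. Its procedure guesses a reward, tests a control that suits the guess, and corrects the guess if the test fails. Convexity lets it project back onto $\mathcal U$, where another feasible control is guaranteed to exist.

### 6.2 Final progress alone is cheap

**Proposition 4.** *In the setting of Section 3, suppose $\mathrm{Bad}=\varnothing$ and $\alpha\le1/4$. Then $O(\log^2(1/\alpha))$ labels suffice to find, with probability at least $1-\alpha$, an admissible control with $J_r(T)-J_r(0)\ge\gamma T$. The constant is absolute.*

Final progress is linear in $r$, so the minimax theorem gives one distribution over controls that works on average for every preference. The smallest gain along a trajectory is concave in $r$, so that argument does not apply to it.

## 7 Discussion and Conclusion

Distance to infeasibility describes the scalar model, but it cannot describe certification in general. Even with no infeasible alternative, selection can cost a number of labels exponential in the capacity $\Gamma$ that adaptation provides.

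The results have definite limits. They concern the worst instance and do not give a formula for each instance. They leave polynomial factors in $T$ undetermined, as well as the leading constant outside the limiting regimes. The hard reward class is designed, and we do not bound its finite number $n$ of policy coordinates. The upper bounds count labels and ignore computation.

## A Construction and Lower Bound Proofs

Assume (3). Write $G$ for a standard Gaussian vector of the appropriate dimension and $H$ for the standard normal distribution function. Set

$$\lambda=3\sqrt{\log T},\qquad t_0=T-2L,\qquad \ell=\rho t_0^2/2=(1-\rho T)^2L.$$

Taking $C_0$ large makes $T$ and $L$ large and ensures

$$\rho T\le0.001,\qquad \lambda\le0.01L,\qquad \ell\ge0.99L,\qquad e^{-\lambda^2/2}\le T^{-4}/3.$$

### A.1 A finite policy with a Gaussian limit

Divide $n=km$ coordinates into $k$ blocks of size $m$. Let $X_j(q)$ be the sum over block $j$ divided by $\sqrt m$, and take $R_\phi=\phi^\top X$. The corresponding $A$ is an isometry. With $d=k-2$, write

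$$X=(Z,Y,S),\qquad w=(z,y,s)\in\mathbb R\times\mathbb R\times\mathbb R^d.$$

Let $\theta(0)=0$, let $\Phi$ be the ball of radius 2, and let $\phi_0=e_z$.

A *test triple* $D$ consists of three almost everywhere continuous Borel functions $D_j:\mathbb R^d\to[-1,1]$. It defines the true reward

$$r_D=\frac{\mathrm{clip}(Z+Y,-2T,2T)}{4T}+\frac16\sum_{j=1}^3\mathbf 1\{Z\ge z_j\}D_j(S),\qquad z_j=T-L-21+6j. \tag{5}$$

Then $|r_D|\le1$. Source comparisons between outputs with $Z<z_1$ carry no information about $D$.

Replacing $X$ by $w+G$ in (5) gives the mean

$$f_D(w)=g(z+y)+\frac16\sum_{j=1}^3H(z-z_j)\bar D_j(s),\qquad \bar D_j(s)=\mathbb E D_j(s+G). \tag{6}$$

Here $g'(u)=\Pr(|u+\sqrt2G|<2T)/(4T)$. Hence $0\le g'\le1/(4T)$, and $g'(u)\ge0.24/T$ for $|u|\le1.5T$. Also $\nabla\bar D_j(s)=\mathbb E[D_j(s+G)G]$ has norm at most 1.

**Lemma 5.** *Fix finitely many test triples. For all large $m$, all $D$ in their convex hull, and all $\|w\|\le2T$ and $\|\phi\|\le2$, the value $J_{r_D}$ is within $T^{-2}$ of $f_D(w)$, and the gain is within $T^{-2}$ of $\phi^\top\nabla f_D(w)$.*

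*Proof.* All coordinates in block $j$ have mean $x_j=\tanh\Theta(w_j/\sqrt m)$, where $\Theta'=\mathrm{sech}^2\Theta$ and $\Theta(0)=0$. By (1) and the score identity, the gain is

$$\sum_j(1-x_j^2)\,\phi_j\,\mathbb E\big[r_D\cdot(X_j-\sqrt m\,x_j)\big].$$

Let $m\to\infty$ and $w^{(m)}\to w$. Then $\sqrt m\,x_j\to w_j$, and the Lindeberg central limit theorem gives $X\Rightarrow w+G$. The function (5) is bounded and almost everywhere continuous. The centered factors have variance at most 1, so they are uniformly integrable. The value therefore converges to $f_D(w)$, and the $j$th expectation converges to $\partial_jf_D(w)$.

Convergence along every convergent sequence, to a continuous limit, is uniform on compact sets. Since (5) is affine in $D$, the bounds extend to the convex hull. □

In each construction below, we choose $m$ last, by this lemma.

### A.2 Passing and failing the tests

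Every admissible control has $\|\phi-e_z\|\le0.001$. By (2), it also has $\|s\|\le L$, $|z+y|\le1.5T$ and $z(T)\ge T-L=z_3+3$. The clock $z$ therefore crosses the whole interval $[z_1-3,z_3+3]$, and it does so in at most 19 time units. Let $s_0$ be the value of $s$ when $z=z_1-3$. This point depends only on the control, and $\|s-s_0\|\le1$ during the crossing.

Call $\Omega\subset\mathbb R^d$ *attainable* if some admissible control of the form $\phi=(1,0,\dot s)$ has $\Pr(s(t)+G\in\Omega)\ge1-T^{-4}$ for all $t\in[t_0,T]$.

**Lemma 6.** *(i) If each $D_j$ is a nonnegative constant on a common attainable set, then $\mathcal F^{2\gamma}(r_D)\ne\varnothing$.*

*(ii) An admissible control falls under $r_D$ if, for some $j$, we have $\bar D_j\le-0.98$ on the unit ball around its $s_0$.*

*Proof.* (i) Use the attaining control. The first term of (6) has derivative at least $0.24/T$. The rest has derivative

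$$\frac16\sum_j\Big[H'(t-z_j)\bar D_j+H(t-z_j)\,\dot s^\top\nabla\bar D_j\Big].$$

For $t\le t_0$ we have $t-z_j\le15-L\le-\lambda$, so $H$ and $H'$ are at most $T^{-4}$. For $t\ge t_0$ we have $\bar D_j\ge-T^{-4}$. In this case, subtracting the constant value of $D_j$ inside $\mathbb E[D_j(s+G)G]$ and applying Cauchy–Schwarz gives $\|\nabla\bar D_j\|\le2T^{-2}$. By Lemma 5, the gain is always at least $0.24/T-3T^{-2}\ge2\gamma$.

(ii) The clock passes from $z_j-3$ to $z_j+3$ in at most 7 time units. Since $H(-3)<0.002$, the product $H(z-z_j)\bar D_j$ changes by at most $-0.998\cdot0.98+0.002<-0.97$. In each of the other two products, $H$ changes by at most $0.002$ and $\bar D$ by at most $0.007$ in absolute value. Thus $J_{r_D}$ changes by at most

$$-0.95/6+2/T+2T^{-2}<-0.1.\qquad\square$$

### A.3 Many addresses that cannot be combined

An *address system* is a family of disjoint, open, convex, attainable sets $\Omega_1,\dots,\Omega_M$ with the following property. For every $\|s_0\|\le L$ there is an index $a(s_0)$ such that

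$$\Pr\Big(s+G\in\bigcup_{a\ne a(s_0)}\Omega_a\Big)\le0.01\qquad\text{whenever }\|s-s_0\|\le1. \tag{7}$$

**Lemma 7.** *There is an address system with $M\ge C_0/50$ and $\log M\ge c\Gamma-C\log T$. In limiting regimes, one can take $\log M\ge(1-o(1))\Gamma$.*

*Proof.* We give two constructions and keep the largest system obtained.

*Separated balls.* Use $d'\le d$ coordinates of $s$ and leave the others unrestricted. Put $R=\sqrt{d'}+\lambda$, so that $\Pr(\|G\|\ge R)\le e^{-\lambda^2/2}$ in dimension $d'$. Take a maximal $6R$-separated set in the ball of radius $\ell/2$. Let the $\Omega_a$ be the open balls of radius $R$ around its points.

By accelerating and then braking, a control reaches any center at rest by time $t_0$, because $\rho t_0^2/4=\ell/2$. So each ball is attainable. Let $a(s_0)$ index a nearest center. Every other center is at least $3R$ from $s_0$, so every other ball is at least $2R-1\ge R$ from $s$. This proves (7).

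Comparing volumes gives $M\ge(\ell/(12R))^{d'}$. For $d'=1$ this is at least $C_0/50$. In general, $d'\log(1+\lambda/\sqrt{d'})\le(d'+\lambda^2)/2$, so

$$\log M\ge d'\log\frac{L}{22\sqrt{d'}}-\frac{\lambda^2}2. \tag{8}$$

Choose $d'=\min\{k-2,\lfloor L^2/22^4\rfloor\}$. The first term of (8) is then at least $\frac{d'}5\log(1+L^2/d')$. If $d'=k-2$, this is at least $c\Gamma$ because $d'\ge k/3$. Otherwise it is at least $cL^2$, and $\Gamma\le L^2/2$.

In a limiting regime, $k\to\infty$ because $\Gamma\le k\log T$. If $k/L^2\to0$, then (8) with $d'=k-2$ gives $\log M\ge(1-o(1))\Gamma$.

*Nearly orthogonal directions.* Now take a limiting regime with $k/L^2\to\infty$. Then $\Gamma\sim L^2/2$, $\lambda=o(L)$ and $\ell\sim L$. Put

$$\eta=\max\{2L/\sqrt d,\;L^{-2}\},\qquad \mu=\ell-\sqrt{2\eta}\,L-3\lambda,\qquad M=\lfloor e^{\mu^2/2}\rfloor.$$

We have $\eta\to0$ and $\log M\sim\Gamma$, and may assume $\eta\le0.01$. By Hoeffding's inequality for random sign vectors, there are unit vectors $u_1,\dots,u_M$ with pairwise inner products at most $\eta$ whenever

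$$M^2e^{-d\eta^2/2}\le1. \tag{9}$$

This holds here, since $M^2\le e^{L^2}$ and $d\eta^2/2\ge2L^2$. Define

$$\Omega_a=\{S:\ u_a^\top S>\ell-\lambda>u_{a'}^\top S\ \text{ for all }a'\ne a\}.$$

The event $\mathcal G=\{\max_au_a^\top G<\mu+\lambda\}$ fails with probability at most $Me^{-(\mu+\lambda)^2/2}\le e^{-\lambda^2/2}$.

For attainability, take $s(t)=\rho t^2u_a/2$ and $t\ge t_0$. On $\mathcal G$, every other projection of $s(t)+G$ is less than $\eta L+\mu+\lambda\le\ell-\lambda$. The projection on $u_a$ exceeds $\ell-\lambda$ unless $u_a^\top G\le-\lambda$. The total failure probability is at most $2e^{-\lambda^2/2}\le T^{-4}$.

For (7), let $a(s_0)$ maximize $u_a^\top s_0$. Any other index satisfies $2u_a^\top s_0\le\|u_a+u_{a(s_0)}\|L$, so $u_a^\top s_0\le0.72L$. Since $\ell-\lambda-1-0.72L\ge0.2L$,

$$\Pr\big(u_a^\top(s+G)>\ell-\lambda\big)\le e^{-L^2/50}\qquad\text{for }a\ne a(s_0). \tag{10}$$

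Let $I=\{a:u_a^\top s_0>\sqrt{2\eta}L\}$. Summing over $I$ gives

$$2\eta|I|^2\le\Big\|\sum_{a\in I}u_a\Big\|^2\le|I|+\eta|I|^2,$$

so $|I|\le1/\eta\le L^2$. On $\mathcal G$, each index outside $I$ has $u_a^\top(s+G)<\ell-2\lambda+1\le\ell-\lambda$. The probability in (7) is therefore at most $e^{-\lambda^2/2}+L^2e^{-L^2/50}\le0.01$. □

### A.4 The parity search problem

There is an absolute $h>0$ such that, for every large even $N$, some simple cubic graph on $N$ vertices has at least $h|W|$ edges leaving each vertex set $W$ with $|W|\le N/2$ (Bollobás, 1988). Fix such a graph, with edge set $\mathcal E$, and fix vertex signs $\chi_v$ whose product is $-1$.

An assignment $\delta\in\{-1,1\}^{\mathcal E}$ *violates* $v$ if $\prod_{e\ni v}\delta_e\ne\chi_v$. Every assignment violates some vertex, because each edge occurs twice in the product over all vertices.

We use one standard fact. On a connected graph, the map $\delta\mapsto(\prod_{e\ni v}\delta_e)_v$ is a group homomorphism onto the sign vectors with product $+1$. In particular, its nonempty fibers have equal size.

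**Lemma 8 (cf. Göös et al., 2018).** *Let $\delta$ be uniform among the assignments that violate exactly one vertex, denoted $v_\star$. An algorithm reading at most $Q$ coordinates of $\delta$ finds $v_\star$ with probability at most $(2Q/h+1)/N$.*

*Proof.* We may assume that the algorithm is deterministic, that it makes exactly $Q$ reads, and that $Q<hN/2$.

Delete each edge when it is read, and multiply its value into the signs $\chi_v$ of its endpoints. The component containing $v_\star$ is then the unique component whose signs have product $-1$, so the history determines it. By the standard fact applied to each component, $v_\star$ is conditionally uniform on that component.

After $i\le Q$ deletions there is a component $W_i$ with more than $N/2$ vertices. Otherwise, summing the expansion inequality over components would give $hN\le2Q$. Applying expansion to the complement gives $|W_i|\ge N-Q/h$.

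The set $W_{i+1}\subseteq W_i$ is determined by the first $i$ answers. Hence $\xi_i=\mathbf 1\{v_\star\in W_i\}/|W_i|$ is a martingale with mean $1/N$. The error probability is at least

$$\mathbb E\big[\xi_Q(|W_Q|-1)\big]\ge\frac{N-Q/h-1}{N}.\qquad\square$$

### A.5 Proof of Theorem 2

Take the address system of Lemma 7 and an even $N\in[M/5,M/4]$. This gives part 1.

Order the edges at each vertex as $e_1(v),e_2(v),e_3(v)$. A *pattern* is a pair $(v,\zeta)$ with $\zeta\in\{-1,1\}^3$ and $\zeta_1\zeta_2\zeta_3=-\chi_v$. Assign distinct addresses to the $4N$ patterns. For $\delta\in[-1,1]^{\mathcal E}$, set

$$D_j^\delta(S)=\begin{cases}\zeta_j\,\delta_{e_j(v)}&\text{if $S$ lies in the address of }(v,\zeta),\\-1&\text{if $S$ lies in no assigned address.}\end{cases}$$

Let $\mathcal U$ consist of the rewards (5) with these test triples. It is an affine image of $[-1,1]^{3N/2}$.

*Part 2.* Round $\delta$ to a sign vector, treating zero as positive. This vector violates some $v$. Let $\zeta$ be its values on the three edges at $v$. On the address of $(v,\zeta)$ we have $D_j^\delta=|\delta_{e_j(v)}|\ge0$, so Lemma 6(i) applies.

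*Part 3.* By (6) and Lemma 5, the choice $\phi=e_y$ has gain at least $0.24/T-T^{-2}\ge2\gamma$ at every reachable state.

*Part 4.* The control $\phi(t)=(1-t/T)e_z+(t/T)e_y$ has speed $\sqrt2/T$. Along it, $z+y=t$, $s=0$ and $z\le T/2\le z_1-\lambda$. Its gain is at least $0.24/T-T^{-4}-T^{-2}\ge2\gamma$ for every $\delta$.

*Part 5.* Draw $\delta$ as in Lemma 8, and consider any admissible control. Suppose $a(s_0)$ is not the address of a pattern that agrees with $\delta$ on all three edges. Then some $D_j^\delta$ equals $-1$ outside $\bigcup_{a\ne a(s_0)}\Omega_a$. By (7), $\bar D_j^\delta\le-0.98$ on the unit ball around $s_0$, and the control falls by Lemma 6(ii). A pattern that agrees with $\delta$ must belong to $v_\star$. Thus any control that does not fall identifies $v_\star$.

The reward of an output depends on at most three coordinates of $\delta$, and the output determines which ones. A query, exact or noisy, can therefore be simulated with six reads. By Lemma 8, the probability of succeeding within $hN/100$ queries is at most $0.12+1/N\le1/4$. Success probability $3/4$ then forces $\Pr(\tau>hN/100)\ge1/2$. Hence $\mathbb E\tau\ge hN/200$ for some $\delta$. □

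### A.6 Dimension dependence when infeasible preferences remain

**Lemma 9.** *Under (3), $N_{\rm joint}\ge ck$ whenever $k\ge C$.*

*Proof.* By (9), there are $M=\lfloor e^{d/40000}\rfloor$ unit vectors $u_a$ with pairwise inner products at most $0.01$. Let $r_a$ be the reward (5) with all three $D_j(S)=-\mathbf 1\{u_a^\top S\le\ell-\lambda\}$. Let $\mathcal U$ be the convex hull of these rewards.

The halfspace on which $D_j=0$ is attained by $s(t)=\rho t^2u_a/2$. Hence $r_a\notin\mathrm{Bad}$ by Lemma 6(i). The derivation of (10) applies unchanged, with $a(s_0)$ maximizing $u_a^\top s_0$. By Lemma 6(ii), every control in $\mathcal F^\gamma(r_a)$ has $a(s_0)=a$.

A certifier must therefore identify a uniformly random $a$. Given its internal randomness, it has at most $2^Q$ complete transcripts of length at most $Q$. It succeeds within $Q$ labels with probability at most $2^Q/M$. Taking $Q=\lfloor\log_2M\rfloor-2$ gives $\mathbb E\tau\ge Q/2$. □

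## B Proofs of the Upper Bounds

### B.1 Estimating gains from comparisons

Compare a fixed pair $n_1$ times, clip the empirical frequency to $[\sigma(-2),\sigma(2)]$, and apply $\sigma^{-1}$. This inverse is 10-Lipschitz on that interval. The result lies in $[-2,2]$ and estimates the reward difference with bias at most $5/\sqrt{n_1}$.

Suppose $b\ne0$ sums to zero and $\|b\|_1\le2$. Draw $q$ and $q'$ from its normalized positive and negative parts. Then

$$r^\top b=\tfrac12\|b\|_1\,\mathbb E[r(q)-r(q')].$$

Taking $n_1=\lceil100/\kappa^2\rceil$ and averaging over independent pairs estimates $r^\top b$ to accuracy $\kappa$. By Hoeffding's inequality, $O(\kappa^{-4}\log(2/\beta))$ labels give failure probability at most $\beta$.

To *test* a control, apply this with $\kappa=\varepsilon/2$ on a time grid of spacing $\varepsilon/40$, and report the smallest estimate. The grid has $O(T^2)$ points. With $O(T^6\log(T/\beta))$ labels, all grid gains and the minimum gain over $[0,T]$ are estimated within $\varepsilon$, except with probability $\beta$.

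### B.2 Proof of Theorem 3

Write $\tilde b$ for $b$ clipped coordinatewise to $[-\nu,\nu]$. Then $\|b-\tilde b\|_1\le\varepsilon$ and $\sum_q\tilde b(q)^2/\nu(q)\le2$. Denote the true reward by $r_\star$.

*(a)* Use the Hilbert norm $\|r\|_\nu^2=\sum_q\nu(q)r(q)^2$. Start from any $r_1\in\mathcal U$. In round $j$, test a control in $\mathcal F^{2\gamma}(r_j)$. If the reported minimum is at least $30\varepsilon$, propose this control. Otherwise take a grid demand $b$ with estimate below $30\varepsilon$, and set

$$r_{j+1}=\Pi_{\mathcal U}\big(r_j-\varepsilon\tilde b/\nu\big),$$

where $\Pi_{\mathcal U}$ is the projection in this norm.

Suppose the tests are accurate. A proposed control then has gain at least $29\varepsilon$. In a round with an update, $r_j^\top b\ge40\varepsilon$ and $r_\star^\top b\le31\varepsilon$, so $(r_j-r_\star)^\top\tilde b\ge7\varepsilon$. Projection is nonexpansive, and therefore

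$$\|r_{j+1}-r_\star\|_\nu^2\le\|r_j-r_\star\|_\nu^2-14\varepsilon^2+2\varepsilon^2.$$

The initial squared distance is at most $4K$, so a proposal occurs within $n_2=\lceil K/\varepsilon^2\rceil$ rounds. Stop the search after $n_2$ rounds in any case, and give each test failure probability $1/(4n_2)$. The search uses $O(KT^8\log(KT))$ labels. With probability at least $3/4$, it proposes a control with gain at least $29\varepsilon$.

Repeat the search independently. Test the proposal of attempt $i$, if there is one, with fresh labels and failure probability $\alpha2^{-i}$. Return it if the reported minimum is at least $21\varepsilon$. Since $\gamma=20\varepsilon$, the probability of returning an incorrect control is at most $\alpha$. Each attempt ends the procedure with probability at least $\frac34\cdot\frac78>\frac12$. Summing the costs of the attempts with weights $2^{1-i}$ proves (a).

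*(b)* Fix an output $q_0$. Draw independent outputs $q_i$ from $\nu/K$. Compare each with $q_0$ a total of $O(\varepsilon^{-2})$ times, obtaining an estimate $\xi_i\in[-2,2]$ of $r_\star(q_i)-r_\star(q_0)$ with conditional bias at most $\varepsilon/2$.

For $b$ in the net, consider $K\xi_i\tilde b(q_i)/\nu(q_i)$. This variable is bounded by $2K$ and has second moment at most $8K$. Since $b$ sums to zero, its mean is within $3\varepsilon$ of $r_\star^\top b$: bias contributes $\varepsilon$ and clipping contributes $2\varepsilon$. By Bernstein's inequality, $O(K\varepsilon^{-2}\log(P/\alpha))$ samples put all $P$ averages within $\varepsilon$ of their means, with probability at least $1-\alpha$.

Using nearest net points, we now know the gain of every demand within $5\varepsilon=\gamma/4$. Return a control whose estimated gain is always at least $3\gamma/2$, and reject if there is none. Either answer is correct on this event. □

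### B.3 An envelope for product policies

**Lemma 10.** *Under (3), every instance of Section 3 meets the hypotheses of Theorem 3 on demands, with $\log P=O(k\log T)$ and*

$$\log K\le\min\Big\{\tfrac12(L+2\lambda)^2,\ \Gamma+3k\Big\}+O(\log T).$$

*Proof.* The demand at $(w,\phi)$ is

$$b(q)=p_\theta(q)\xi(q),\qquad \xi=v^\top(q-x),\qquad v_i=(1-x_i^2)(A\phi)_i.$$

Since $\mathbb E\xi^2\le\|v\|^2\le4$, we have $\|b\|_1\le2$. Along any Lipschitz path in $(w,\phi)$ with $\|\phi\|\le2$,

$$b'=p_\theta\big[\xi\,\theta'^\top(q-x)+v'^\top(q-x)-v^\top x'\big].$$

Here $\|x'\|\le\|\theta'\|\le\|w'\|$ and $\|v'\|\le4\|w'\|+\|\phi'\|$. Cauchy–Schwarz gives $\|b'\|_1\le8\|w'\|+\|\phi'\|$. Along an admissible control this is at most $16+\rho\le20$. Since $\|w\|\le2T$, the same inequality gives the net bound.

Next suppose $\|w-\bar w\|\le R$, and let $\theta,\bar\theta$ be the corresponding parameters. Then $\|\theta-\bar\theta\|\le R$. Because $(\log\cosh)''\le1$,

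$$\log\frac{p_\theta(q)}{p_{\bar\theta}(q)}\le(\theta-\bar\theta)^\top(q-x)+\frac{R^2}2.$$

By Hoeffding's inequality, the right side is at most $R\lambda+R^2/2$, and $|\xi|\le2\lambda$, outside an event of $p_\theta$-probability at most $3e^{-\lambda^2/2}\le T^{-4}$. By Cauchy–Schwarz, $|b|$ has mass at most $2T^{-2}\le\varepsilon$ on that event. So any cover of the reachable values of $w$ by balls of radius $R$ gives an envelope

$$\nu=2\lambda\,e^{R^2/2+R\lambda}\sum_{\text{centers }\bar w}p_{\bar\theta}.$$

By (2), the balls of radius $L+2$ around $0,\phi_0,\dots,\lfloor T\rfloor\phi_0$ form such a cover. This gives the first bound.

Each of those balls is covered by at most $(1+4L/\sqrt k)^k\le17^{k/2}e^\Gamma$ balls of radius $\sqrt k$. Taking $R=\sqrt k$ and using $\lambda\sqrt k\le(k+\lambda^2)/2$ gives the second bound. □

### B.4 Proof of Theorem 1

A control in $\mathcal F^\gamma(r)$ does not fall. Theorem 2 therefore gives the lower bounds on $N_{\rm sel}$. Together with $N_{\rm joint}\ge N_{\rm sel}$ and Lemma 9, it gives those on $N_{\rm joint}$. For bounded $k$, the term $\log k$ is absorbed by $C\log T$.

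Theorem 3 and Lemma 10 give

$$\log N_{\rm sel}\le\log K+\log\log(KT)+O(\log T),\qquad \log N_{\rm joint}\le\log K+\log k+O(\log T).$$

If $k\ge L^2$, then $\Gamma\ge(\log2)L^2/2$, and we use the first bound of Lemma 10. If $k<L^2$, then $\Gamma\ge(\log2)k/2$, and we use the second. In both cases $\log K=O(\Gamma+\log T)$.

In a limiting regime with $k/L^2\to\infty$, we have $\lambda=o(L)$ and $\Gamma\sim L^2/2$. In one with $k/L^2\to0$, we have $k=o(\Gamma)$. Either way, $\log K\le(1+o(1))\Gamma$. □

### B.5 Proof of Proposition 4

The achievable displacements $p_{\theta(T)}-p_{\theta(0)}$ form a compact set, by the Arzelà–Ascoli theorem. Every $r\in\mathcal U$ has inner product at least $2\gamma T=0.2$ with one of them. Apply the bilinear minimax theorem to $\mathcal U$ and the convex hull of this set. It gives a finitely supported distribution over controls whose expected final progress is at least $0.2$ for every $r\in\mathcal U$.

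Final progress is at most 2, so a sampled control achieves $0.15$ with probability at least $1/40$. Among $\lceil40\log(2/\alpha)\rceil$ independent samples, one does so except with probability $\alpha/2$. By Appendix B.1, $O(\log(1/\alpha))$ labels per sample estimate all their final progress values within $0.025$, except with probability $\alpha/2$. The control with the best estimate then has final progress at least $0.1=\gamma T$. □
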